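# Rank Selection and Mixing under Strong Gap Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap-shrinkage priors replace the optimization inside a projected prior with a penalty of strength $\alpha$ on the duality gap. We ask what the posterior becomes as $\alpha\to\infty$, and how long it then takes to sample. For low-rank and polyhedral penalties, the limit is not the projected posterior. For the nuclear norm on $m\times n$ matrices with $m\le n$, every limit has rank exactly $\min\{m,\lfloor(m+n)/3\rfloor\}$, whatever the data and the penalty level. When $n\le2m$, the primal-dual Gibbs sampler has relaxation time of order $\log^2\alpha$ if $m+n\equiv2\pmod3$, and of order $\alpha^{1/2}$ otherwise. For a polyhedral penalty, the posterior collapses onto finitely many points, and the rescaled spectrum of the sampler converges to that of reflecting Brownian motion on a complex built from the flags of the penalty. For the $\ell_1$ norm, the spectral gap is asymptotic to $\pi^4/(24\log^2\alpha)$. This speed depends on the distortion: an equally tight polyhedral relaxation that preserves the base prior has relaxation time at least of order $\alpha^{1/2}$.

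## 1 Introduction

Structured parameters, such as sparse vectors and low-rank matrices, can be modeled by passing a continuous random variable through a proximal mapping (Xu and Duan, 2023; Xu et al., 2024). The resulting projected prior gives positive probability to each support or rank, and lets the data choose among them. Its drawback is that each posterior update contains an optimization problem. Duan, Cho and Yin (2026) remove that problem by introducing a dual variable and multiplying the base prior by $\exp(-\alpha G)$, where $G$ is the duality gap. A small gap certifies that the parameter is near the projection of the latent variable.

The certificate does not control the distribution of the latent variable. Each latent value is reweighted by the volume of its approximate certificates, and this volume can scale differently with $\alpha$ for different structures. It is therefore natural to ask which structures survive strong shrinkage, and whether a sampler can still move among them.

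When the gap is smooth and nondegenerate, Laplace's method describes the reweighting by a determinant (Hwang, 1980). Léger and Vialard (2022) develop the expansion for smooth Fenchel–Young gaps, and Cottom and Olsson (2026) study the corresponding correction for residual penalties. Sparse and low-rank penalties fall outside this theory. The closest nonsmooth results come from convex geometry, where the number of flags of a polytope governs several volume asymptotics (Schütt, 1991; Vernicos and Walsh, 2018). In particular, the Funk volume evaluated by Faifman, Vernicos and Walsh (2023) is an integral of an exponentiated gap. Our polyhedral limit law is a weighted, functional version of their leading term, and we borrow their decomposition into pairs of flag simplices. The competition among ranks in our matrix result resembles the one in reduced-rank regression (Aoyagi and Watanabe, 2005), although the integral and the answer differ.

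On the computational side, a target concentrated near a thin ridge usually has a polynomial cost, as in the diffusion limit of Beskos et al. (2018). Alternating primal and dual updates is related to the proximal sampler of Gopi et al. (2023), whose analysis uses log-concavity of the primal marginal. That property fails here. A different mechanism is visible in the classical Gibbs sampler for the improper density $e^{-xy}$ (Casella and George, 1992), which is a random walk on the logarithmic scale. In our setting, many such scales interact through the faces of a polyhedral complex or through rotations of singular vectors.

In this article, we answer both questions for the nuclear norm and for polyhedral penalties. To our knowledge, the rank law, the dependence of mixing on the dimensions modulo three, and the spectral limit on the complex of flags are new. Proofs are in the supplementary material.

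## 2 Method

### 2.1 Posterior under gap shrinkage

Let $g$ be a closed convex function on $\mathbb R^p$, with conjugate $g^*$ and proximal mapping $T(\beta)=\arg\min_z\{\|\beta-z\|^2/2+g(z)\}$. The Fenchel–Young gap
$$G(\theta,u)=g(\theta)+g^*(u)-u^\top\theta$$
is nonnegative, and vanishes exactly when $\theta=T(\theta+u)$. The prior in Section 2.3 of Duan, Cho and Yin (2026) leads to the posterior density
$$\Pi_\alpha(\theta,u)\propto\mathcal L(\theta)\,\pi_0(\theta+u)\,e^{-\alpha G(\theta,u)}.\tag{1}$$
The *projected posterior* instead combines the likelihood $\mathcal L$ with the prior $\theta=T(\beta)$, $\beta\sim\pi_0$.

Throughout, $\pi_0$ is the $\mathrm N(0,\tau^2I)$ density, and $\mathcal L$ is bounded, continuous and positive. Taking $\mathcal L=1$ gives statements about the prior. The domains of $g$ and $g^*$ have nonempty interiors, as is necessary for (1) to define a density. Only $\alpha$ varies, and it is taken sufficiently large. Positive constants $c,C$, including those implied by $\asymp$, may depend on the dimension, $g$, $\mathcal L$ and $\tau$.

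### 2.2 Cells, flags, and the orthoscheme complex

Suppose that $g$ is polyhedral, meaning that its epigraph is a polyhedron. Examples include the $\ell_1$, $\ell_\infty$ and sorted $\ell_1$ norms, and the indicator of a polytope.

The sets $F=\partial g^*(u)$, called *cells*, form a polyhedral subdivision of $\operatorname{dom}g$, and $g$ is affine on each. The dual cell is $F^*=\partial g(\theta)$, for any $\theta$ in the relative interior of $F$. This standard duality reverses inclusion, and $F,F^*$ are orthogonal with complementary dimensions. Since both domains have interior, no cell or dual cell contains a line.

A *flag* $\mathbf F$ is a chain of cells $F_0\subset\cdots\subset F_p$ with $\dim F_i=i$. Write $F_0=\{\theta_{\mathbf F}\}$ and $F_p^*=\{u_{\mathbf F}\}$, and define probabilities
$$w_{\mathbf F}\propto\mathcal L(\theta_{\mathbf F})\,\pi_0(\theta_{\mathbf F}+u_{\mathbf F}).$$

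For each flag, take a copy of the Euclidean simplex
$$\Sigma=\{t\in\mathbb R^p:1=t_0\ge t_1\ge\cdots\ge t_p\ge t_{p+1}=0\}.$$
Regard $t$ as the formal combination $\sum_{i=0}^p(t_i-t_{i+1})F_i$, and identify points that give the same combination. The result is the orthoscheme complex $\mathcal K$ of the cells (Brady and McCammond, 2010). Let $\nu$ spread mass $w_{\mathbf F}$ uniformly over the simplex of $\mathbf F$.

Let $0=\mu_0<\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the form $\int\|\nabla_t\phi\|^2d\nu$ in $L^2(\nu)$. Its domain consists of functions that are $H^1$ on each simplex and have matching traces on shared facets. Up to a constant factor, this is the form of reflecting Brownian motion on $(\mathcal K,\nu)$. The spectrum is discrete and $\mu_1>0$, because $\mathcal K$ is piecewise linearly homeomorphic to a convex polytope (Section A.5).

## 3 Posterior computation

We study the Gibbs sampler that alternates exact draws from $\Pi_\alpha(u\mid\theta)$ and $\Pi_\alpha(\theta\mid u)$. Both conditionals are log-concave when $\mathcal L$ is, and neither involves $T$. The $\theta$-chain is reversible and positive semidefinite (Liu, Wong and Kong, 1994), with Dirichlet form
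$$\mathcal E(f)=E\operatorname{var}\{f(\theta)\mid u\}=\min_hE\{f(\theta)-h(u)\}^2.\tag{2}$$
Define
$$\gamma_j(\alpha)=\inf_{\dim\mathcal V=j+1}\ \max_{0\ne f\in\mathcal V}\frac{\mathcal E(f)}{Ef^2},$$
where $\mathcal V$ ranges over subspaces of square-integrable functions of $\theta$. Then $\gamma_1$ is the spectral gap, and $t_{\rm rel}=1/\gamma_1$ is the relaxation time. The worst integrated autocorrelation time of a function of $\theta$ is $2t_{\rm rel}-1$.

**Example 3.1.** Let $g(\theta)=\|\theta\|^2/2$ and $\mathcal L=1$. Then $\theta+u$ and $\theta-u$ are independent Gaussian vectors, so $\theta_i$ and $u_i$ have correlation $\varrho=(\alpha\tau^2-1)/(\alpha\tau^2+1)$. The projected prior is recovered as $\alpha\to\infty$, and $t_{\rm rel}=1/(1-\varrho^2)\sim\alpha\tau^2/4$.

Both conclusions change for penalties that induce structure.

## 4 Theory on posterior limit and relaxation time

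### 4.1 Nuclear norm

Let $g(\theta)=\lambda\|\theta\|_*$ on $\mathbb R^{m\times n}$, with $m\le n$ and $\lambda>0$. The projected posterior gives positive probability to every rank from $0$ to $m$. Write $\sigma_1\ge\cdots\ge\sigma_m$ for the singular values, and put
$$\kappa_i=\frac{m+n+1-3i}{2},\qquad r=\min\Big\{m,\Big\lfloor\frac{m+n}{3}\Big\rfloor\Big\}.$$
Thus $r$ counts the indices $i\le m$ with $\kappa_i>0$.

**Theorem 4.1.** *Under $\Pi_\alpha$, as $\alpha\to\infty$, $\log\sigma_i(\theta)$ is tight for $i\le r$, and $\sigma_i(\theta)\to0$ in probability for $i>r$. Hence the laws of $\theta$ are tight, and every weak limit is carried by the matrices of rank exactly $r$. Moreover, for $0\le j<r$,*
$$\Pi_\alpha\{\sigma_{j+1}(\theta)\le1/\alpha\}\le C\alpha^{-(\kappa_{j+1}+\cdots+\kappa_r)}.$$

The exponents come from two competing volumes. Increasing $\log\sigma_i$ gains primal volume at rate $m+n+1-2i$, and loses dual certificates at rate $(m+n+1-i)/2$. The difference is $\kappa_i$.

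**Example 4.2.** For $40\times50$ matrices, the limiting rank is $30$. The posterior probability of having rank at most three, to precision $1/\alpha$, is $O(\alpha^{-540})$. Increasing $\lambda$ changes only the constant.

The same exponents determine the computational cost.

**Theorem 4.3.** *If $m\le n\le2m$, then*
$$t_{\rm rel}\asymp\begin{cases}\log^2\alpha,&m+n\equiv2\pmod3,\\ \alpha^{1/2},&\text{otherwise.}\end{cases}$$
*If $n>2m$, then $t_{\rm rel}\ge c\,\alpha/\log\alpha$.*

For instance, the relaxation time has order $\alpha^{1/2}$ for $3\times3$ and $5\times5$ matrices, but order $\log^2\alpha$ for $4\times4$ matrices. Intuitively, the sampler renews its singular subspaces by visiting a neighboring rank. If some $\kappa_i$ is zero, one singular value diffuses freely on the logarithmic scale between $1/\alpha$ and $1$. Otherwise, when $n\le2m$, the smallest $|\kappa_i|$ is $1/2$, and the most accessible neighboring rank has probability of order $\alpha^{-1/2}$.

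### 4.2 Polyhedral penalties

For polyhedral $g$, we obtain the limit and the low spectrum exactly.

**Theorem 4.4.** *If $g$ is polyhedral, then $\Pi_\alpha$ converges weakly to*
$$\sum_{\mathbf F}w_{\mathbf F}\,\delta_{(\theta_{\mathbf F},u_{\mathbf F})}.$$

The collapse leaves a continuous family of scales. In the proof, $\theta$ lies at distance about $\alpha^{t_i-1}$ from the cell $F_{i-1}$ of a flag, and $(\mathbf F,t)$ has limiting law $\nu$. These scales are the slow variables of the sampler.

**Theorem 4.5.** *If $g$ is polyhedral, then for every $j\ge1$,*
$$\lim_{\alpha\to\infty}(\log\alpha)^2\,\gamma_j(\alpha)=\frac{\pi^2}{6}\,\mu_j.$$
*In particular, $t_{\rm rel}\sim6\log^2\alpha/(\pi^2\mu_1)$.*

No simplicity or general-position assumption is placed on the cells. Their lengths and angles affect the limit only through the weights $w_{\mathbf F}$.

**Example 4.6.** For $g=\lambda\|\cdot\|_1$, a flag is a signed ordering of the coordinates. All flags have equal weight and $\theta_{\mathbf F}=0$, so the posterior of $\theta$ converges to a point mass at zero. The complex is $[-1,1]^p$ with the uniform measure, and $\mu_1=\pi^2/4$. Therefore
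$$\gamma_1(\alpha)\sim\frac{\pi^4}{24\log^2\alpha},$$
for every dimension, penalty level and likelihood.

### 4.3 Cost of recovering the projected posterior

One can restore the projected posterior as the limit by drawing $\beta\sim\pi_0$, and then drawing $\theta$ from the normalized density proportional to $\exp\{-\alpha G(\theta,\beta-\theta)\}$. The function $G(\theta,\beta-\theta)$ is convex in $\theta$ with minimum zero, so a dilation about $T(\beta)$ gives $E(e^{\alpha G/2}\mid\beta)\le2^p$. The next result shows that this repair, and every comparable one, loses the logarithmic relaxation time.

**Theorem 4.7.** *Let $g$ be polyhedral. Consider any priors on $(\theta,u)$ under which $\beta=\theta+u$ has law $\pi_0$ and $E(G^2\mid\beta)\le C\alpha^{-2}$. Their posteriors converge weakly to the projected posterior, and their primal-dual Gibbs samplers have $t_{\rm rel}\ge c\,\alpha^{1/2}$.*

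**Remark 4.8.** Our results hold with the data fixed. They do not contradict the conditional large-sample theorems of Duan, Cho and Yin (2026), whose sufficient conditions for comparing latent marginals include a nondegenerate Hessian of the gap. In the polyhedral case, the collapse is driven by powers of $\log\alpha$, so an informative likelihood can postpone it to very large $\alpha$. In the matrix case, the preference for rank $r$ over lower ranks is polynomial in $\alpha$.

## 5 Discussion

The parameter $\alpha$ sets the accuracy of the projection and also changes the prior odds between structures. For matrices, a large value favors a rank fixed by the dimensions. For polyhedral penalties, it moves mass toward the junctions between structures, which allows the Gibbs sampler to cross them quickly.

Several questions remain. We have treated the Fenchel–Young gap with exact block updates. Lifted multipliers and factorized variational gaps use different reference measures, and need a separate analysis. We have not determined the constants in Theorem 4.3, or a matching upper bound when $n>2m$. It would also be useful to let the sample size and dimension grow with $\alpha$.

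# Supplementary Material

## A Proofs

### A.1 Uniform bounds for the conditionals

Put $\alpha'=\alpha-\tau^{-2}$. The definition of $G$ allows us to rewrite (1) as
$$\Pi_\alpha(\theta,u)\propto\mathcal L(\theta)\,e^{-\alpha'G(\theta,u)-A(\theta)-B(u)},\tag{3}$$
where $A=\tau^{-2}(\|\cdot\|^2/2+g)$ and $B=\tau^{-2}(\|\cdot\|^2/2+g^*)$.

**Lemma A.1.** *For either class of penalties, uniformly in $u\in\operatorname{dom}g^*$,*
$$E(e^{\alpha G/4+\|\theta\|}\mid u)\le C,$$
*and the density of $\theta$ given $u$ is at most $C$ times a log-concave probability density. For polyhedral $g$, the same holds with $\theta$ and $u$ exchanged.*

*Proof.* There is a point $v$ in a fixed finite set with $G(v,u)=0$. Take $v=0$ for a norm, and a vertex of $\partial g^*(u)$ in the polyhedral case. Let $I=\int_{\|\theta-v\|\le1}e^{-\alpha'G}d\theta$. Convexity gives $G(v+(\theta-v)/j,u)\le G(\theta,u)/j$, and hence
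$$\int_{\|\theta-v\|\le j}e^{-\alpha'G/2}d\theta\le j^pI\qquad(j\ge2).$$
Since $A(\theta)\ge c\|\theta\|^2-C$, summing over shells gives $\int e^{-\alpha'G/2+\|\theta\|-A}d\theta\le CI$. On the part of $\operatorname{dom}g$ within distance one of $v$, both $\mathcal L$ and $e^{-A}$ are bounded below. Thus $\mathcal Le^{-\alpha'G-A}$ and the log-concave function $e^{-\alpha'G-A}$ both have integrals of order $I$. This proves the claims, and the dual argument is identical. ∎

In particular, a large bounded set $X$ satisfies $\Pi_\alpha(\theta\in X\mid u)\ge1/2$ for all $u$. For any such $X$ and $h=E(f\mid u)$, we have
$$Eh^2\le2E(h^2;\theta\in X)\le4\mathcal E(f)+4E(f^2;\theta\in X).$$
As $Ef^2=Eh^2+\mathcal E(f)$, it follows that
$$Ef^2\le5\mathcal E(f)+4E(f^2;\theta\in X).\tag{4}$$

### A.2 Dual volumes for the nuclear norm

In Sections A.2–A.4, we rename $u/\lambda$ as $u$ and $\lambda\alpha'$ as $\alpha$. This affects only constants. By (3), the density is proportional to $\varphi_1(\theta)\varphi_2(u)e^{-\alpha G}$ on $\|u\|_{\rm op}\le1$, where
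$$G=\|\theta\|_*-\langle u,\theta\rangle.$$
Here $\varphi_2\asymp1$, and $\varphi_1$ is positive, continuous and at most $Ce^{-c\|\theta\|_F^2}$. Define
$$\delta_i=\frac1{1+\alpha\sigma_i(\theta)},\qquad V(\theta)=\prod_{i=1}^m\delta_i^{(m+n+1-i)/2},$$
and let $S(\theta,s)=\{u:\|u\|_{\rm op}\le1,\ \alpha G(\theta,u)\le s\}$.

**Lemma A.2.** *Uniformly in $\theta$, for $s\ge1$,*
$$cV(\theta)\le|S(\theta,s)|\le Cs^{mn}V(\theta).\tag{5}$$
*Consequently, $\int e^{-\alpha G}du\asymp V(\theta)$, and each moment of $\alpha G$ given $\theta$ is uniformly bounded. Also, for $j\le m$ and $0<\varepsilon<1$,*
$$\Pi_\alpha\{1-\sigma_j(u)<\varepsilon\delta_j\mid\theta\}\le C\varepsilon.\tag{6}$$

*Proof.* By orthogonal invariance of $G$, take $\theta$ diagonal with entries $\sigma_i$. Write $u=[I\ \ 0]-N$, and let $N_1$ be the left $m\times m$ block of $N$. Then $G=\sum_i\sigma_iN_{ii}$ and $0\le N_{ii}\le2$, so
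$$N_{ii}\le(2+\alpha G)\delta_i.\tag{7}$$
Rows of $u$ have norm at most one, and $N_1+N_1^\top$ is positive semidefinite. Therefore
$$N_{ij}^2\le2N_{ii}\quad(i<j\le n),\qquad(N_{ij}+N_{ji})^2\le4N_{ii}N_{jj}\quad(i<j\le m).$$
The quantities $N_{ii}$, $N_{ij}$ and $N_{ij}+N_{ji}$ just bounded are linear coordinates for $N$. In the product of their ranges, $\delta_i$ has exponent $1+(n-i)/2+(m-1)/2$. This proves the upper bound in (5).

For the lower bound, take a small constant $\eta$ and consider, in the same coordinates, the box
$$\eta\delta_i\le N_{ii}\le2\eta\delta_i,\qquad|N_{ij}|\le\eta\delta_i^{1/2},\qquad|N_{ij}+N_{ji}|\le\eta^2(\delta_i\delta_j)^{1/2}.$$
Since $\delta_1\le\cdots\le\delta_m\le1$, every entry of row $i$ of $N$ has absolute value at most $2\eta\delta_i^{1/2}$. Divide entry $(i,j)$ of
$$I-uu^\top=N_1+N_1^\top-NN^\top$$
by $(\delta_i\delta_j)^{1/2}$. The diagonal entries are then at least $2\eta-O(\eta^2)$, and the others are $O(\eta^2)$. For small $\eta$, this matrix is positive definite and $\alpha G\le2m\eta\le1$. The box thus lies in $S(\theta,1)$, and its volume is $cV(\theta)$. The two consequences follow by integrating over the level sets of $\alpha G$.

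For (6), let $u_0$ be diagonal with entries $1-\delta_i$, so that $\alpha G(\theta,u_0)\le m$. The map $u\mapsto(1-\varepsilon)u+\varepsilon u_0$ sends the operator ball into itself and increases $\alpha G$ by at most $m\varepsilon$. By Weyl's inequality, $\sigma_j\le1-\varepsilon\delta_j$ on its image. Under the density proportional to $e^{-\alpha G}$, the image has probability at least $(1-\varepsilon)^{mn}e^{-m\varepsilon}\ge1-C\varepsilon$. Since $\varphi_2\asymp1$, (6) follows. ∎

### A.3 Proof of Theorem 4.1

Choose $R$ so that $\Pi_\alpha(\|\theta\|_{\rm op}\le R\mid u)\ge1/2$ for all $u$. Put
$$L=\lceil\log(1+\alpha R)\rceil,\qquad z_i(\theta)=\lfloor\log(1+\alpha\sigma_i)\rfloor,$$
$$\Lambda=\{z\in\mathbb Z^m:L\ge z_1\ge\cdots\ge z_m\ge0\}.$$
Then $e^L\asymp\alpha$. The set $X=\{\theta:z(\theta)\in\Lambda\}$ is uniformly bounded and satisfies (4).

The Jacobian of the singular value decomposition is proportional to $\prod_i\sigma_i^{n-m}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Hence, for every nonincreasing $z\ge0$,
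$$|\{\theta:z(\theta)=z\}|\asymp\alpha^{-mn}\prod_ie^{(m+n+1-2i)z_i}.$$
For the upper bound, replace $\sigma_i^2-\sigma_j^2$ by $\sigma_i^2$. For the lower bound, restrict $e^{-z_i}(1+\alpha\sigma_i)$ to fixed, disjoint closed subintervals of $(1,e)$ that decrease with $i$. Then $\alpha\sigma_i\asymp e^{z_i}$ and $\sigma_i-\sigma_j\ge c\sigma_i$ for $i<j$.

Define
$$w(z)=\exp\Big\{\sum_{i\le r}\kappa_i(z_i-L)+\sum_{i>r}\kappa_iz_i\Big\}.$$
Call the dimensions *critical* if $\kappa_i=0$ for some $i\le m$. Equivalently, $n\le2m$ and $m+n\equiv2\pmod3$. Set $Z=L$ in the critical case and $Z=1$ otherwise. Multiplying the volume above by $\varphi_1V$ and normalizing gives
$$\Pi_\alpha\{z(\theta)=z\}\le\frac{Cw(z)}Z\prod_i\exp\{-ce^{2(z_i-L)}\},\tag{8}$$
$$\Pi_\alpha\{z(\theta)=z\}\asymp\frac{w(z)}Z\qquad(z\in\Lambda).\tag{9}$$
To check the normalization, sum the numerator in (8) separately over each $z_i\ge0$, which gives $O(Z)$. Conversely, let $z^{(j)}$ have its first $j$ entries equal to $L$ and the rest zero. Then $w(z^{(r)})=1$, and in the critical case $w=1$ on the whole segment from $z^{(r)}$ to $z^{(r+1)}$.

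By (8), $z_i-L$ is tight when $\kappa_i>0$, and $z_i$ is tight when $\kappa_i<0$. When $\kappa_i=0$, we have $\Pi_\alpha(z_i\ge L-M)\le C(M+1)/L$ for $M\ge0$. These facts prove the claims about the singular values. Finally, $\sigma_{j+1}\le C/\alpha$ forces $z_i\le C$ for all $i>j$, and summing (8) proves the last bound. ∎

### A.4 Proof of Theorem 4.3

For $n\le2m$, let $k$ be the integer nearest to $(m+n+1)/3$. Then $1\le k\le m$ and $r\in\{k-1,k\}$. We have $\kappa_k=0$ in the critical case and $|\kappa_k|=1/2$ otherwise. Set $t_\alpha=L^2$ and $t_\alpha=\alpha^{1/2}$, respectively.

Steps 1–3 prove $t_{\rm rel}\le Ct_\alpha$ for $n\le2m$. They combine the path method of Diaconis and Stroock (1991) with a bounded-generation argument of the kind used by Shalom (1999). Steps 4 and 5 prove the lower bounds.

**1. Compare neighboring scales.** Fix $f$, let $h=E(f\mid u)$, and write
$$\mathcal E_z=E\{(f-h)^2;z(\theta)=z\}.$$
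The group $H=\mathrm O(m)\times\mathrm O(n)$ acts by $O\cdot\theta=O_1\theta O_2^\top$. For $z\in\Lambda$, let $\theta_z$ be diagonal with entries $(e^{z_i}-1)/\alpha$. Let $\Phi_z(O)$ be the Lebesgue average of $h$ over $S(O\cdot\theta_z,1)$.

Suppose that $\theta=O\cdot\operatorname{diag}(\sigma)$ has $z(\theta)=z\in\Lambda$, and that $z'\in\Lambda$ has $\|z'-z\|_1\le1$. On $S(O\cdot\theta_{z'},1)$, (7) gives $\alpha G(\theta,u)\le C$. By (5), this set has volume of order $V(\theta)$. Its uniform law is therefore at most $C\Pi_\alpha(du\mid\theta)$. Jensen's inequality gives
$$\{f(\theta)-\Phi_{z'}(O)\}^2\le CE\{(f-h)^2\mid\theta\}.$$

On $X$, the density of $\theta$ is within constant factors of an $H$-invariant density. Under the latter, $O$ may be taken Haar distributed and independent of $\sigma$. Integrate the last inequality, for both $z$ and $z'$, and use (9). With $\|\cdot\|_H$ denoting the Haar $L^2$ norm, we obtain
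$$\|\Phi_z-\Phi_{z'}\|_H^2\le CZ\,\mathcal E_z/w(z),\tag{10}$$
and, for every constant $a$,
$$E\{(f-a)^2;z(\theta)=z\}\le C\mathcal E_z+CZ^{-1}w(z)\|\Phi_z-a\|_H^2.\tag{11}$$

**2. Move to the preferred rank.** Join $z$ to $z^{(r)}$ by unit steps. First raise $z_1,\ldots,z_r$ to $L$ in that order, and then lower $z_m,\ldots,z_{r+1}$ to zero. This path stays in $\Lambda$ and has length at most $mL$.

If the path visits $y$, then $z_i\le y_i$ for $i\le r$ and $z_i\ge y_i$ for $i>r$. The sum of $w(z)/w(y)$ over all such $z\in\Lambda$ is at most $CZ$. Cauchy–Schwarz along each path and (10) now give
$$Z^{-1}\sum_{z\in\Lambda}w(z)\|\Phi_z-\Phi_{z^{(r)}}\|_H^2\le CLZ\,\mathcal E(f)\le Ct_\alpha\mathcal E(f).\tag{12}$$

**3. Renew the singular vectors.** On the segment between $z^{(k-1)}$ and $z^{(k)}$, the weight at distance $j$ from $z^{(r)}$ is $e^{-|\kappa_k|j}$. Thus (10) and Cauchy–Schwarz give
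$$D^2:=\|\Phi_{z^{(k)}}-\Phi_{z^{(k-1)}}\|_H^2\le CZ\,\mathcal E(f)\sum_{j=0}^Le^{|\kappa_k|j}\le Ct_\alpha\mathcal E(f).$$

The function $\Phi_{z^{(j)}}$ is invariant under right multiplication by the stabilizer of $\theta_{z^{(j)}}$,
$$H_j=\{(Q\oplus Q_1,\ Q\oplus Q_2):Q\in\mathrm O(j),\ Q_1\in\mathrm O(m-j),\ Q_2\in\mathrm O(n-j)\}.$$
Consequently, right translation by any element of $H_{k-1}\cup H_k$ moves $\Phi_{z^{(r)}}$ by at most $2D$ in norm.

Let $R_b$ denote the reflection with unit normal $b$, and $e_k$ the $k$th coordinate vector. The group $H_{k-1}$ contains $(R_{e_k},I)$. We can send $e_k$ to any unit vector by an orthogonal map of the first $k$ coordinates, followed by one of coordinates $k,\ldots,m$. Conjugating twice therefore writes every $(R_b,I)$ as a product of five elements of $H_{k-1}\cup H_k$. The same holds for $(I,R_b)$. An orthogonal matrix of order $d$ is a product of at most $d$ reflections, so every element of $H$ is a product of at most $5(m+n)$ elements of $H_{k-1}\cup H_k$.

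Every right translation thus moves $\Phi_{z^{(r)}}$ by at most $10(m+n)D$. Averaging over $H$ gives $\|\Phi_{z^{(r)}}-a\|_H\le CD$, where $a$ is its Haar mean. Combining this with (11), (12), and (4) applied to $f-a$, we conclude that $\operatorname{var}f\le Ct_\alpha\mathcal E(f)$.

**4. A slow function in the critical case.** Take $f=\log\delta_k$ and $h=\log\{1-\sigma_k(u)\}$. Von Neumann's trace inequality gives $G\ge\sum_i\sigma_i(\theta)\{1-\sigma_i(u)\}$. Hence $1-\sigma_k(u)\le(1+\alpha G)\delta_k$. Together with (6), this yields $E(f-h)^2\le C$. By (8), each value of $z_k$ has probability at most $C/L$, so $\operatorname{var}f\ge cL^2$. By (2), $t_{\rm rel}\ge cL^2$.

**5. A slow function in the other cases.** Here $1\le r<n$. Let $P_\theta$ and $P_u$ project onto the leading $r$ right singular vectors of $\theta$ and $u$. Use the conventions $\sigma_{m+1}=0$, $\delta_{m+1}=1$ and $z_{m+1}=0$. We have
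$$I-u^\top u\succeq\{1-\sigma_{r+1}(u)\}(I-P_u).$$
In the singular coordinates of $\theta$, (7) gives
$$\operatorname{tr}\{(I-u^\top u)P_\theta\}\le2\sum_{i\le r}N_{ii}\le C(1+\alpha G)\delta_r.$$
Since $\|P_\theta-P_u\|_F^2=2\operatorname{tr}\{(I-P_u)P_\theta\}$, it follows that
$$\|P_\theta-P_u\|_F^2\le C\min\Big\{1,\frac{(1+\alpha G)\delta_r}{1-\sigma_{r+1}(u)}\Big\}.\tag{13}$$
Take $f=(P_\theta)_{11}$ and $h=(P_u)_{11}$. Comparison with an invariant law on $X$ shows that $\operatorname{var}f\ge c$.

Suppose first that $n\le2m$. Apply $\min(1,x)\le x^{3/4}$ in (13), followed by Hölder's inequality and Lemma A.2. This gives
$$\mathcal E(f)\le CE(\delta_r/\delta_{r+1})^{3/4}.$$
Put $J=(L-z_r)_++z_{r+1}$. The pair $(\kappa_r,-\kappa_{r+1})$ is either $(1/2,1)$ or $(1,1/2)$, so (8) gives $\Pi_\alpha(J=j)\le Ce^{-j/2}$. Also $\delta_r/\delta_{r+1}\le\min(1,Ce^{J-L})$. Therefore
$$\mathcal E(f)\le C\sum_{j\ge0}e^{-j/2}\min\{1,e^{3(j-L)/4}\}\le C\alpha^{-1/2}.$$

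If $n>2m$, then $r=m$ and $\kappa_m\ge1$. Now (13) and (8) give $\mathcal E(f)\le CE\delta_m\le CL/\alpha$. This completes the proof. ∎

### A.5 Proof of Theorem 4.4

We return to the original $u$ and $\alpha$. Put $L=\log(1+\alpha)$ and $\varphi(\theta,u)=\mathcal L(\theta)\pi_0(\theta+u)$.

**1. Triangulate bounded sets.** Choose $u^\circ$ in the interior of $\operatorname{dom}g^*$, and let
$$X=\{\theta:g(\theta)-\theta^\top u^\circ\le R\}.$$
This is a convex polytope. Take $R$ large enough that all vertices of the subdivision lie strictly below level $R$. Choose $x_F$ in the relative interior of each cell, placing it at level $R$ when $F$ is unbounded.

The polytope $F\cap X$ is subdivided by coning from $x_F$ over its facets that do not contain $x_F$. These are the sets $E\cap X$, with $E$ a facet of $F$. By induction, the simplices $\operatorname{conv}(x_{F_0},\ldots,x_{F_p})$ triangulate $X$. In particular, $F\mapsto x_F$ identifies $\mathcal K$ piecewise linearly with a copy $\Omega$ of $X$.

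Construct $Y\subset\operatorname{dom}g^*$ and points $y_F$ in the relative interiors of the dual cells in the same way. Then
$$G(x_F,y_E)=0\quad\Longleftrightarrow\quad F\subset E.\tag{14}$$
Given $0<\eta<1/2$, Lemma A.1 lets us choose these sets so that $\Pi_\alpha(\theta\notin X\mid u)$ and $\Pi_\alpha(u\notin Y\mid\theta)$ are uniformly at most $\eta$.

**2. Introduce logarithmic coordinates.** On the simplices of flags $\mathbf F$ and $\mathbf E$, use barycentric coordinates $\theta=\sum_is_ix_{F_i}$ and $u=\sum_js'_jy_{E_j}$. Then
$$G=\sum_{i,j}s_is'_j\Gamma_{ij},\qquad\Gamma_{ij}=G(x_{F_i},y_{E_j})\ge0.$$
For $0\le i\le p+1$, define
$$a_i=\sum_{j\ge i}s_j,\qquad b_i=\sum_{j<i}s'_j,\qquad1+\alpha a_i=e^{Lt_i},\qquad1+\alpha b_i=e^{L(1-t'_i)}.$$
Both $t$ and $t'$ range over $\Sigma$. They define bijections $\theta\mapsto\xi\in\Omega$ on $X$ and $u\mapsto\xi'\in\Omega$ on $Y$. Put $v=L(t-t')$.

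Let $J_{\mathbf F}$ and $J^*_{\mathbf E}$ be the absolute Jacobians of the affine maps $a\mapsto\theta$ and $b\mapsto u$. Changing variables gives
$$\varphi e^{-\alpha G}d\theta\,du=\Big\{\frac{L(1+\alpha)}{\alpha^2}\Big\}^pk_\alpha\,dt\,dv,\qquad k_\alpha=J_{\mathbf F}J^*_{\mathbf E}\,\varphi\,e^{\sum_iv_i-\alpha G}.\tag{15}$$
The same formula holds with $dt'$ in place of $dt$.

By (14), $\Gamma_{ij}>0$ whenever $i>j$. Hence $G\ge c\sum_{i=1}^pa_ib_i$. Also
$$\frac{\alpha a_ib_i}2\le e^{v_i}=\frac{(1+\alpha a_i)(1+\alpha b_i)}{1+\alpha}\le2+\alpha a_ib_i.$$
We obtain the integrable bound
$$k_\alpha\le C\prod_{i=1}^p\exp(v_i-ce^{v_i}).\tag{16}$$

**3. Take the limit.** For $t$ in the interior of $\Sigma$ and fixed $v$,
$$s_i\sim e^{L(t_i-1)},\qquad s'_j\sim e^{-Lt'_{j+1}},\qquad\alpha s_is'_j\sim e^{L(t_i-t'_{j+1})},$$
locally uniformly. The last expression tends to zero if $i>j+1$, to $e^{v_i}$ if $i=j+1$, and to infinity if $i\le j$. If $\mathbf E\ne\mathbf F$, some $\Gamma_{ii}$ is positive, so $k_\alpha\to0$.

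If $\mathbf E=\mathbf F$, then $\Gamma_{ij}=0$ for $i\le j$. Writing $\rho_i=\Gamma_{i,i-1}$, we get $\alpha G\to\sum_i\rho_ie^{v_i}$. The matrix with entries
$$(x_{F_i}-x_{F_{i-1}})^\top(y_{F_j}-y_{F_{j-1}})=\Gamma_{i,j-1}-\Gamma_{ij}-\Gamma_{i-1,j-1}+\Gamma_{i-1,j}$$
is triangular with diagonal $\rho_i$. Thus $J_{\mathbf F}J^*_{\mathbf F}=\prod_i\rho_i$. Since $(\theta,u)\to(\theta_{\mathbf F},u_{\mathbf F})$, we have, locally uniformly,
$$k_\alpha\to\varphi(\theta_{\mathbf F},u_{\mathbf F})\,q_{\mathbf F}(v),\qquad q_{\mathbf F}(v)=\prod_i\rho_i\exp(v_i-\rho_ie^{v_i}).\tag{17}$$
Here $q_{\mathbf F}$ is the density of the logarithms of independent exponential variables. Its covariance matrix is $(\pi^2/6)I$.

By (16) and dominated convergence,
$$\int_{X\times Y}\varphi e^{-\alpha G}\sim\frac{L^p}{p!\,\alpha^p}\sum_{\mathbf F}\varphi(\theta_{\mathbf F},u_{\mathbf F}).$$
The full integral exceeds this one by a factor of at most $(1-2\eta)^{-1}$. The right side does not depend on $\eta$, so the full integral has the same asymptotics. In particular, $\Pi_\alpha(X\times Y)\to1$ for our fixed $X,Y$.

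It follows that the law of $(\mathbf F,\mathbf E,t,v)$ converges in total variation. In the limit, $\mathbf E=\mathbf F$, $(\mathbf F,t)\sim\nu$, and $v$ has conditional density $q_{\mathbf F}$. The same holds with $t'$ in place of $t$. This proves the theorem. ∎

### A.6 Proof of Theorem 4.5

We prove convergence of the Dirichlet forms together with compactness. The compactness argument follows the idea of Bourgain, Brezis and Mironescu (2001). Spectral limits for small-step chains on polytopes were obtained by Diaconis, Lebeau and Michel (2012). Here the small steps appear only after the change of variables above.

We regard functions on $X$ and $Y$ as functions on $\Omega$, through $\xi$ and $\xi'$. The form domain in Section 2.2 is then $H^1(\Omega)$. Write
$$\mathcal D(\phi)=\frac{\pi^2}6\int\|\nabla_t\phi\|^2d\nu.$$

**1. Bound the joint density across walls.** Suppose that $\|\xi-\xi'\|\le1/L$, with $\xi$ and $\xi'$ possibly in different simplices. Each barycentric weight is Lipschitz on the convex set $\Omega$, so $\|v\|\le C$. We claim that
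$$\Gamma_{ij}>0\quad\Longrightarrow\quad t_i-t_{j+1}\le C/L.$$
This is immediate if $i>j$. If $i\le j$, then (14) implies $F_l\ne E_l$ for every $i\le l\le j$. The weight of $F_l$ at $\xi'$ is then zero, so its weight $t_l-t_{l+1}$ at $\xi$ is at most $C/L$. Summing proves the claim.

Whenever $\Gamma_{ij}>0$, we therefore have
$$\alpha s_is'_j\le\alpha a_ib_{j+1}\le2e^{L(t_i-t'_{j+1})}\le C.$$
Thus $\alpha G\le C$. By (15), the posterior density of $(\xi,\xi')$ is at least
$$cL^p\,1(\|\xi-\xi'\|\le1/L).\tag{18}$$
It follows that the density of $\xi$ on $\{\theta\in X\}$ is bounded below. It is also bounded above, by (16) and $\Pi_\alpha(u\in Y\mid\theta)\ge1/2$. By Section A.5, it converges in $L^1$ to the density of $\nu$.

**2. Prove compactness.** Let $f=f_\alpha$ satisfy $Ef^2+L^2\mathcal E(f)\le C$, and put $h=E(f\mid u)$. Take a smooth probability density $\chi$ supported in the interior of $\Omega$. With $\varepsilon=1/(L\operatorname{diam}\Omega)$, define
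$$\bar f(\xi)=\int h\{(1-\varepsilon)\xi+\varepsilon x\}\chi(x)\,dx.$$
Since $\int\nabla\chi=0$,
$$\nabla\bar f(\xi)=-\frac{1-\varepsilon}{\varepsilon}\int\big[h\{(1-\varepsilon)\xi+\varepsilon x\}-f(\xi)\big]\nabla\chi(x)\,dx.$$
Cauchy–Schwarz and (18) give
$$\|\bar f-f\|^2_{L^2(\Omega)}+L^{-2}\|\nabla\bar f\|^2_{L^2(\Omega)}\le C\mathcal E(f).$$
By Rellich's theorem, a subsequence of $f_\alpha$ converges in $L^2(\Omega)$ to some $\phi\in H^1(\Omega)$.

No squared mass is lost outside $X$. Indeed, $(|f|-M)_+$ has Dirichlet form at most $\mathcal E(f)$, so (4) gives
$$\limsup_{\alpha\to\infty}E(|f|-M)_+^2\le C\|(|\phi|-M)_+\|^2_{L^2(\Omega)}.$$
The right side vanishes as $M\to\infty$, while $\Pi_\alpha(\theta\notin X)\to0$. Hence $Ef_\alpha^2\to\int\phi^2d\nu$.

**3. Bound the limiting form from below.** For this subsequence, work in the simplex of a flag $\mathbf F$. Let $U$ be open with compact closure in the interior of $\Sigma$, and let $W\subset\mathbb R^p$ be a ball. Define
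$$\Delta_\alpha(t',v)=L\{f(t'+v/L)-h(t')\},\qquad(t',v)\in U\times W.$$
By (17), these functions are bounded in $L^2(U\times W)$. Their contribution to $L^2\mathcal E(f)$ is
$$\{1+o(1)\}\,p!\,w_{\mathbf F}\int_U\int_W\Delta_\alpha^2\,q_{\mathbf F}\,dv\,dt'.$$
The inner integral is at least
$$\frac12\iint_{W\times W}\{\Delta_\alpha(t',v)-\Delta_\alpha(t',\tilde v)\}^2q_{\mathbf F}(v)q_{\mathbf F}(\tilde v)\,dv\,d\tilde v.$$
The difference in braces is a difference quotient of $f$. Since $f\to\phi$ in $L^2$, it converges in distributions, and hence weakly in $L^2$, to $(v-\tilde v)^\top\nabla_t\phi(t')$. Apply weak lower semicontinuity, sum over flags, and let $U$ and $W$ exhaust their domains. This gives
$$\liminf L^2\mathcal E(f_\alpha)\ge\mathcal D(\phi).\tag{19}$$

**4. Attain the limiting form.** Let $\phi\in C_c^\infty(\mathbb R^p)$. Restrictions of such functions are dense in $H^1(\Omega)$. To define a test function on all of $\operatorname{dom}g$, put
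$$\zeta_E(\theta)=\log\{1+\alpha G(\theta,y_E)\}$$
for each cell $E$. Solve the triangular system $\sum_{F\subset E}\omega_F=1-\zeta_E/L$, and set
$$\hat\xi=\sum_F\omega_Fx_F,\qquad f_\alpha(\theta)=\phi(\hat\xi).$$

Within the simplex of $\mathbf F$, let $i(E)$ be the first index with $F_i\not\subset E$, or $p+1$ if there is none. The barycentric weights of $\xi$ solve the same system with right side $1-t_{i(E)}$. Since $G(\theta,y_E)=\sum_{i\ge i(E)}s_iG(x_{F_i},y_E)$, the difference $\zeta_E-Lt_{i(E)}$ converges to a constant, locally uniformly in the open simplex. Thus $L(\hat\xi-\xi)$ converges there to a vector depending only on $\mathbf F$. In particular, $Ef_\alpha^2\to\int\phi^2d\nu$.

Let $\theta,\tilde\theta$ be conditionally independent draws given $u$. The total variation convergence in Section A.5, in the coordinates $(\mathbf E,t')$ of $u$, gives
$$L\{f_\alpha(\theta)-f_\alpha(\tilde\theta)\}\Rightarrow(v-\tilde v)^\top\nabla_t\phi.\tag{20}$$
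In the limit, the position has law $\nu$, and $v,\tilde v$ are conditionally independent with density $q_{\mathbf F}$.

We next bound the fourth moment of the left side. Its absolute value is at most $C\sum_E|\zeta_E(\theta)-\zeta_E(\tilde\theta)|$. Given $u$, the function $\ell(\theta)=G(\theta,y_E)-G(\theta,u)$ is affine in $\theta$, and
$$\big|\zeta_E(\theta)-\log\{1+\alpha|\ell(\theta)|\}\big|\le\log\{1+\alpha G(\theta,u)\}.$$
The right side has bounded moments by Lemma A.1.

Under any log-concave probability density, a nonzero affine function satisfies
$$\Pr\{|\ell|\le s(E\ell^2)^{1/2}\}\le Cs$$
with an absolute constant (Carbery and Wright, 2001, Theorem 8). Together with Markov's inequality, this bounds the fourth moment of $\log|\ell(\theta)|-\log|\ell(\tilde\theta)|$ for independent draws. Lemma A.1 transfers the bound to our conditional law. Finally, $x\mapsto\log(1+\alpha e^x)$ is $1$-Lipschitz, and the case $\ell=0$ is immediate.

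The squares in (20) are therefore uniformly integrable. Since $\mathcal E(f)=E\{f(\theta)-f(\tilde\theta)\}^2/2$,
$$L^2\mathcal E(f_\alpha)\to\mathcal D(\phi).\tag{21}$$

**5. Apply the min–max principle.** The map $\phi\mapsto f_\alpha$ is linear. Applying (21) to a nearly optimal $(j+1)$-dimensional space of smooth functions gives $\limsup L^2\gamma_j\le\pi^2\mu_j/6$.

Conversely, choose $j+1$ orthonormal functions spanning a space with maximal Rayleigh quotient at most $\gamma_j+L^{-3}$. Pass to a subsequence attaining $\liminf L^2\gamma_j$ along which all of them converge as in Step 2. By polarization, their limits are orthonormal in $L^2(\nu)$. Applying (19) to each linear combination gives $\pi^2\mu_j/6\le\liminf L^2\gamma_j$. ∎

### A.7 Proof of Theorem 4.7

The orthogonal products $F+F^*$ tile $\mathbb R^p$. Let $d=d(\beta)$ be the distance to the union of their boundaries. These boundaries lie in finitely many hyperplanes, so $\pi_0(d\le s)\le Cs$.

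For $\beta$ in the interior of $F+F^*$, write $\beta=\theta_0+u_0$ with $\theta_0=T(\beta)\in F$ and $u_0\in F^*$. The two cells contain relative balls of radius $d$ about these points. Write $\theta=\theta_0+x$, and split $x$ into components parallel and orthogonal to $F$. The subgradient inequalities give
$$g(\theta_0+x)\ge g(\theta_0)+u_0^\top x+d\|x_\perp\|,\qquad g^*(u_0-x)\ge g^*(u_0)-\theta_0^\top x+d\|x_\parallel\|.$$
Hence $G\ge d\|x\|+\|x\|^2$. In particular, $\theta-T(\beta)\to0$ in prior probability. Since $\mathcal L$ is bounded, continuous and positive, the posteriors converge to the projected posterior, and their densities with respect to the priors are uniformly bounded.

Fix a vertex $v$ of the subdivision, and define
$$f(\theta)=\min\{1,\alpha^{1/2}\|\theta-v\|\},\qquad h(u)=1-\min\{1,\alpha^{1/2}\operatorname{dist}(u,\mathbb R^p\setminus\{v\}^*)\}.$$
Suppose that $d\ge\alpha^{-1/2}$. If $F=\{v\}$, then $f(\theta_0)=h(u_0)=0$. Otherwise both equal one for large $\alpha$: the vertex $v$ lies outside $F$ or on its relative boundary, and $u_0$ is not interior to $\{v\}^*$. Both functions are $\alpha^{1/2}$-Lipschitz, and $\|x\|\le G/d$. Therefore, under the posterior,
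$$E(f-h)^2\le C\int\min\{1,(\alpha d^2)^{-1}\}\,\pi_0(\beta)\,d\beta\le C\alpha^{-1/2}.$$
The same estimate shows that $f-1\{T(\beta)\ne v\}\to0$ in $L^2$. The event $T(\beta)=v$ has projected posterior probability strictly between zero and one, so $\operatorname{var}f\ge c$. The result follows from (2). ∎
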